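# GEOMETRIC MULTI-INDEX ASSIGNMENT WITH LIPSCHITZ COSTS: AN APPROXIMATION SCHEME IN THE PLANE AND A CONDITIONAL LOWER BOUND IN FOUR DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Resources of $k$ types, located in $q$-dimensional space, are to be grouped at minimum cost into clusters containing one resource of each type. We consider cluster costs that are Lipschitz in the locations and no smaller than the diameter. Up to scaling, these include the diameter, the sum of distances, and the lengths of shortest spanning trees, Hamiltonian paths and tours. For fixed $k$, $q\ge2$, Lipschitz constant and $\varepsilon$, we find a $(1+\varepsilon)$-approximate solution in time $\exp(O((\log N)^{q-1}))$, where $N$ is the input length. In the plane this is a polynomial-time approximation scheme. For $q\ge4$ we show that this class of costs has no such scheme, even with $k=3$, unless the Exponential Time Hypothesis fails. The lower bound uses specially constructed costs. The case $q=3$ is left open.

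## 1. Introduction

Multi-index transportation problems with submodular (Monge) costs can be solved by the North-West corner rule; see Hoffman (1963) and Bein et al. (1995). Queyranne, Spieksma and Tardella (1998) extended this result to sublattices and applied it to a geometric model from production and logistics. In that model, customers, warehouses, plants and other resources are points, and the cost of a cluster is determined by the distances between its members. They proposed five such costs: spanning tree, Hamiltonian path, tour, weighted sum of distances, and diameter. Their greedy algorithm handles the last two on a line, and weighted sums on parallel lines.

In the plane, the problem is NP-hard already for three types and the perimeter cost (Spieksma and Woeginger 1996), whatever the norm (Ćustić et al. 2015). To our knowledge, the best polynomial-time guarantees in the plane are those valid in every metric space. They are $4/3$ for the perimeter of triples (Crama and Spieksma 1992), $2-2/k$ for the sum of distances, and ratios linear in $k$ for trees, tours and diameters (Bandelt et al. 1994; Queyranne and Spieksma 1997). We keep $k$ fixed, so the fractional problem is easy and the difficulty lies in integrality. For hardness of the fractional problem when $k$ varies, see Altschuler and Boix-Adserà (2021).

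In this paper we ask how far beyond the line one can go if an arbitrarily small relative error is allowed. We consider all Lipschitz costs that dominate the diameter, and prove two results.

* In the plane, for each fixed $k$ and Lipschitz constant, there is a deterministic polynomial-time approximation scheme (Theorem 3.1). It covers all five costs above, with fixed, connected weights in the case of weighted sums. It also allows capacities and fixed charges at the sites, with quantities encoded in unary. In any fixed dimension it runs in quasi-polynomial time.
* In dimension $q\ge4$, quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH). For every ratio $\alpha$ there is a Lipschitz constant for which three-index assignment cannot be $\alpha$-approximated in time $\exp(O((\log N)^c))$, for any $c<(q-1)/2$ (Theorem 5.1).

The second result contrasts with the Euclidean travelling salesman problem, which has a polynomial scheme in every fixed dimension (Arora 1998).

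Our algorithm uses Arora's shifted dissection and portals, with shifts chosen as in Chan (1998). Recording the flow through every portal, as Arora et al. (1998) do for capacitated medians, leads to quasi-polynomial time. The closest earlier work is the planar scheme of Cohen-Addad (2020) for uniformly capacitated medians, which records these flows only approximately. We do so with North-West corner staircases, and we also compress the clusters themselves, so that arbitrary Lipschitz costs can be treated.

The lower bound begins with a familiar step, the layout of a gap instance in a grid (compare Kisfaludi-Bak et al. 2021). This leaves a gap that tends to zero. We restore a constant gap by substituting the layout into its own wires, as in the construction of Laakso (2002). Slight bending lengthens a wire only to second order, as in Jones (1990), whereas leaving a wire has a first-order cost. To force many resources to act together, we use a Dilworth-type covering by Lipschitz curves, an idea taken from Matoušek (1997) and Alberti et al. (2005).

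We define the model in §2 and analyze the algorithm in §3. In §4 we construct all-or-nothing switches from unit demands, and in §5 we use them to prove the lower bound. In §6 we return to the problems of production and logistics.

## 2. Clusters, Lipschitz costs, and an integer transportation problem

Fix integers $k\ge2$ and $q\ge2$, and let $K=\{1,\dots,k\}$. We write $|\cdot|$ for the maximum norm of a vector. For $i\in K$, let $A_i$ be a nonempty finite set of *sites* of type $i$, each located in $\mathbb Z^q$. Several sites may share a location, and we use the same symbol for a site and its location. The elements of $A=A_1\times\dots\times A_k$ are the *clusters*. For $k$-tuples of points $a,b$, let

$$\operatorname{dist}(a,b)=\sum_{i\in K}|a(i)-b(i)|,\qquad \operatorname{diam}(a)=\max_{i,i'\in K}|a(i)-a(i')|.$$

A cost $w:A\to\mathbb Q$ is *$\Lambda$-Lipschitz* if $|w(a)-w(b)|\le\Lambda\operatorname{dist}(a,b)$ for all $a,b\in A$. We take $\Lambda$ to be a positive integer. The cost *dominates the diameter* if $w(a)\ge\operatorname{diam}(a)$ for all $a\in A$.

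Each site $j\in A_i$ also has a table $f_{ij}:\{0,\dots,U\}\to\mathbb Q\cup\{+\infty\}$ giving the cost of its throughput. We study the problem

$$(P)\qquad\begin{aligned}\min\quad&c(x)=\sum_{a\in A}w(a)x_a+\sum_{i\in K}\sum_{j\in A_i}f_{ij}(d_{ij})\\ \text{s.t.}\quad&\sum_{a:\,a(i)=j}x_a=d_{ij}\in\{0,\dots,U\}\quad\text{for } i\in K,\ j\in A_i;\\ &x_a\in\mathbb Z_+\quad\text{for } a\in A.\end{aligned}$$

A solution is *feasible* if its cost is finite. The locations, the array $w$ and the tables are written out, and $N$ is their total length. If each table is zero at one prescribed demand and infinite elsewhere, then $(P)$ is the integer $k$-index transportation problem with unary demands. If all these demands equal 1, it is the *$k$-index assignment problem*.

*Transport norms.* We identify multisets of points with nonnegative integer measures. For a finitely supported signed measure $\nu$ of total mass zero, let $\|\nu\|$ be the minimum cost of a flow with net supplies $\nu$, where a unit sent from $u$ to $v$ costs $|u-v|$. This is a norm. For multisets $\mu,\mu'$ of equal size, $\|\mu-\mu'\|$ is the minimum length of a bijection between them.

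*Virtual clusters.* A *virtual cluster* is any $k$-tuple $b$ of rational points. Following McShane (1934), we give it the cost

$$\hat w(b)=\min_{a\in A}\{w(a)+\Lambda\operatorname{dist}(a,b)\}.$$

If $w$ is $\Lambda$-Lipschitz, then $|\hat w(b)-w(a)|\le\Lambda\operatorname{dist}(a,b)$ for every $a\in A$. For a multiset $\tau$ of virtual clusters, $\hat w(\tau)$ denotes its total cost and $\tau_i$ the multiset of its $i$th points.

**LEMMA 2.1.** *Let $w$ be $\Lambda$-Lipschitz, and let $\mu_i$ consist of $d_{ij}$ copies of each site $j\in A_i$. Suppose that $\tau$ has the same size as every $\mu_i$. In polynomial time one can find an integer $x\ge0$ with throughputs $d_{ij}$ and*

$$\sum_a w(a)x_a\le\hat w(\tau)+\Lambda\sum_i\|\mu_i-\tau_i\|.$$

**PROOF.** For each $i$, compute a shortest bijection from $\mu_i$ to $\tau_i$. Replace every $b\in\tau$ by the cluster $a$ formed by the sites matched to its points, and sum the inequalities $w(a)\le\hat w(b)+\Lambda\operatorname{dist}(a,b)$. □

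## 3. A staircase algorithm

We first describe the objects over which the algorithm optimizes. Given $\varepsilon>0$, let $g$ be a power of two such that

$$48kq\Lambda(4+\log_2g)\le\varepsilon g.\tag{3.1}$$

Translate the sites into $[0,2^{h-1})^q$, where $1\le h=O(N)$. Put

$$Q=4qh|A|+1,\qquad n=g\lceil\log_2Q\rceil,\qquad U^*=U\max_i|A_i|.$$

Constants in this section depend only on $k,q,\Lambda$ and $\varepsilon$. In particular, $n=O(\log N)$.

*Dissections.* For $z\in\{0,\dots,Q-1\}$, let $y=z2^{h-1}/Q$. The *root* cube $[-y,2^h-y)^q$ contains all sites. Divide it recursively into $2^q$ equal half-open cubes, down to side 1, and discard cubes containing no site. Cubes of side 1 are *leaves*; all sites in a leaf have the same location. The other cubes are *inner*.

*Portals.* Let $C$ be an inner cube of side $s$. Its *frame* is the union of the boundaries of its $2^q$ subcubes, and consists of $3q$ cubes of dimension $q-1$. The *coarse portals* are the points of the grid of spacing $s/g$ in the closure of $C$. The *fine portals* are the points of the grids of spacing $s/n$ on the pieces of the frame.

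Traverse each fine grid by a snake path, and then visit the coarse portals. This lists all portals as $v_1,\dots,v_R$ along a polygonal path of length at most $Ms/n$, where $M$ is an integer and $R+M=O(n^{q-1})$.

*Staircases.* Take integers $0\le T\le U^*$ and $0\le u_1\le\dots\le u_R=M$. The associated *staircase* is the multiset of portals with exactly $\lfloor u_tT/M\rfloor$ members among $v_1,\dots,v_t$, for each $t$. The sequence $(u_t)$ describes a North-West corner allocation of $M$ equal lots to the portals. There are at most $(U^*+1)2^{R+M}$ staircases in $C$.

*Exports and plans.* An *export* of an inner cube is a $k$-tuple $\xi=(\xi_1,\dots,\xi_k)$ of its staircases. It represents the resources reserved for clusters that reach outside the cube. A *plan* of an inner cube is a multiset of virtual clusters made of two parts:

* at most $U^*$ copies of each $k$-tuple of coarse portals;
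* one tuple $(v,\dots,v)$ for each member $v$ of a staircase.

For a leaf with location $v$, each component of an export consists of at most $U^*$ copies of $v$, and a plan consists of at most $U^*$ copies of $(v,\dots,v)$.

**STAIRCASE ALGORITHM.** For each $z\in\{0,\dots,Q-1\}$, perform the following two phases. Return the cheapest solution found.

*Upward Phase.* For each leaf $C$ and each export $\xi$, compute

$$V(C,\xi)=\min\Big\{\hat w(\tau)+\sum_i\sum_{j\in A_i\cap C}f_{ij}(d_{ij})\Big\},$$

over plans $\tau$ and throughputs such that $\sum_{j\in A_i\cap C}d_{ij}$ equals the size of $\xi_i+\tau_i$ for every $i$. Then, for each inner cube $C$ in order of increasing side, compute

$$V(C,\xi)=\min\Big\{\hat w(\tau)+\sum_{C'}V(C',\xi^{C'})+\Lambda\sum_i\Big\|\sum_{C'}\xi_i^{C'}-\xi_i-\tau_i\Big\|\Big\}.\tag{3.2}$$

Here $C'$ ranges over the children of $C$. The minimum is over plans $\tau$ of $C$ and exports $\xi^{C'}$ for which the measures inside the norms have mass zero.

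*Downward Phase.* If $V(\text{root},0)$ is finite, trace back the choices attaining it. Apply Lemma 2.1 to the chosen throughputs and the union of the chosen plans.

The number of shifts and the number of cubes are polynomial in $N$. Each cube has $\exp(O((\log N)^{q-1}))$ exports and plans, and at most $2^q$ children. The leaf values are computed by the usual knapsack recursion, and each norm by a minimum cost flow. The total time is therefore $\exp(O((\log N)^{q-1}))$, which is polynomial when $q=2$.

**THEOREM 3.1.** *Fix $k,q\ge2$, $\Lambda$ and $\varepsilon>0$. If $w$ is $\Lambda$-Lipschitz and $(P)$ is feasible, then the Staircase Algorithm returns, in time $\exp(O((\log N)^{q-1}))$, a feasible solution $x$ such that*

$$c(x)\le c(x^*)+\varepsilon\sum_a\operatorname{diam}(a)\,x_a^*$$

*for every feasible $x^*$. In particular, $x$ is $(1+\varepsilon)$-approximate if $w$ dominates the diameter and the site costs are nonnegative.*

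**PROOF.** Sum the measures inside the norms in (3.2) over all inner cubes. The exports cancel, leaving $\mu_i-\tau_i$, where $\tau$ now denotes the union of all chosen plans. By the triangle inequality and Lemma 2.1, the solution found for a shift costs at most $V(\text{root},0)$. It remains to bound this value for some shift.

**CLAIM.** *For every multiset $\mu$ of at most $U^*$ points in an inner cube of side $s$, there is a staircase $\kappa$ of the same size with*

$$\|\mu-\kappa\|\le\sum_{v\in\mu}\big(\min\{s/g,\ \operatorname{dist}(v,\text{frame})\}+2s/n\big).$$

**PROOF OF THE CLAIM.** Let $T>0$ be the size of $\mu$. Moving each point to its nearest portal costs at most the stated minimum plus $s/n$ per point. Let $F_t$ be the resulting number of points among $v_1,\dots,v_t$, and choose $u_t=\lceil F_tM/T\rceil$. Then

$$F_t\le\lfloor u_tT/M\rfloor<F_t+T/M.$$

Thus the points can be rearranged into the staircase by sending at most $T/M$ units over each segment of the portal path. This costs at most $Ts/n$. □

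Regard $x^*$ as a multiset of clusters, and fix a shift. The *home* of a cluster is the smallest cube containing all its points. Let $H(C)$ be the multiset of clusters with home $C$. Let $E_i(C)$ be the multiset of type $i$ points in $C$ that belong to clusters not contained in $C$. For inner cubes,

$$\sum_{C'}E_i(C')=E_i(C)+H(C)_i.\tag{3.3}$$

At the leaves, use the throughputs of $x^*$, the exports $E_i(C)$ and the plans $H(C)$. At an inner cube of side $s$, we approximate $E_i(C)$ and $H(C)$. Put

$$e(a,s)=\min\{s/g,\operatorname{diam}(a)\}+s/n.$$

A point of $a$ that occurs in $E_i(C)$ is within $\operatorname{diam}(a)$ of the boundary of $C$. By the Claim, $E_i(C)$ can be replaced by a staircase with error at most the sum of $2e(a,s)$ over its points.

Now consider $a\in H(C)$. If $\operatorname{diam}(a)\ge s/g$, move its points to coarse portals, at total distance at most $ke(a,s)$. Otherwise replace $a$ by $(a(1),\dots,a(1))$, at distance at most $k\operatorname{diam}(a)$. The point $a(1)$ is within $\operatorname{diam}(a)$ of the frame, since $a$ meets two subcubes. Apply the Claim to the multiset of these points. We obtain a plan and a bijection from $H(C)$ to it, of total distance at most $\sum_{a\in H(C)}2ke(a,s)$.

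Substitute these choices into (3.2) and use (3.3). Each export error is counted at most twice, at its cube and at the parent. Each plan error is counted twice, in $\hat w$ and in the norms.

Let $S(a)$ be the set of sides $s$ for which $a$ is not contained in a single cube of side $s$. If the home of $a$ is inner and has side $s$, then $s/2\in S(a)$ and $e(a,s)\le2e(a,s/2)$. Hence

$$V(\text{root},0)\le c(x^*)+12k\Lambda\sum_ax_a^*\sum_{s\in S(a)}e(a,s).\tag{3.4}$$

Choose $z$ uniformly. Since $Q$ is odd, $y$ modulo $s$ is uniform on the multiples of $s/Q$, for every power of two $s\le2^{h-1}$. Writing $\delta=\operatorname{diam}(a)$, we obtain

$$\Pr[s\in S(a)]\le\frac qQ\Big\lceil\frac{\delta Q}{s}\Big\rceil.$$

For $s\ge Q\delta$ this is at most $q/Q$. So with probability at least $3/4$, no cluster $a$ has a side $s\ge Q\operatorname{diam}(a)$ in $S(a)$.

For $s<Q\delta$ the probability is at most $2q\delta/s$. The expected sum of $e(a,s)$ over these $s\in S(a)$ splits as follows:

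* sides $s\le\delta$ contribute at most $4\delta/g$;
* for $s>\delta$, the terms $s/n$ contribute at most $\lceil\log_2Q\rceil\,2q\delta/n=2q\delta/g$;
* the minima contribute at most $2q(\log_2g)\delta/g$ for $\delta<s\le g\delta$, and at most $4q\delta/g$ for $s>g\delta$.

The total is at most $2q(4+\log_2g)\delta/g$. By Markov's inequality, for some shift the double sum in (3.4) is at most

$$\frac{4q(4+\log_2g)}{g}\sum_a\operatorname{diam}(a)\,x_a^*.$$

The theorem follows from (3.1). □

## 4. Switches made of unit demands

From now on $k=3$ and $q\ge4$. We call the first coordinate *time* and the others *lateral*. Constants in §§4 and 5 never depend on $\Lambda$.

A *switch* of *size* $T$ and *scale* $\rho$ is a $T\times T$ grid of nodes, of spacing $\rho/(2T)$, parallel to the first two lateral axes. Its nodes are indexed by $(x,y)\in\{0,\dots,T-1\}^2$. Node $(0,0)$ is its *corner*, and the nodes with a given $x$ form a *column*.

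A *network* of value $T^*$ is an acyclic digraph whose vertices are a source node, a sink node, and pairwise disjoint switches. It defines a three-index assignment problem. Each node of a switch holds one site of each type. The source holds $T^*$ sites of type 1 and $T^*$ of type 3, and the sink holds $T^*$ sites of type 2.

The following triples of nodes are called *moves*.

* The *idle* move $(v,v,v)$, for each node $v$ of a switch.
* The *active* moves $(v,v',v'')$, for each node $v=(x,y)$ of a switch. Here $v''=(x,\,y+1\bmod T)$. If $x<T-1$, then $v'=(x+1,y)$. If $x=T-1$, then $v'$ is any node in column 0 of a successor switch, or the sink if it is a successor.
* The moves $(\text{source},v',\text{source})$, with $v'$ in column 0 of a successor of the source.

Define

$$w(a)=\min_{b\text{ a move}}\{\operatorname{diam}(b)+\Lambda\operatorname{dist}(a,b)\}.\tag{4.1}$$

This cost is $\Lambda$-Lipschitz. It dominates the diameter because $\operatorname{diam}(a)\le\operatorname{diam}(b)+\operatorname{dist}(a,b)$.

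The *weight* of a path is the length of the polygon through its vertices, with switches represented by their corners, plus the sum of the scales of its switches.

**LEMMA 4.1.** *Suppose there are $T^*$ source–sink paths, each of weight at most $W$, such that the number of paths through each switch is zero or its size. Then there is an assignment of cost $O(T^*W)$.*

**PROOF.** Use idle moves in the unused switches, and one active move at each node of a used switch. Direct the moves from the source and from the last columns along the paths, so that each node in column 0 of a used switch receives exactly one. Every site is then used once.

In a used switch of size $T$, the moves outside the last column have total diameter $O(T\rho)$. Each remaining move follows an arc of a path. Its diameter is at most the length of that arc plus the scales of its ends. □

Conversely, take any assignment. For each of its clusters $a$, *choose* a move $b$ attaining (4.1). Call the pairs $(a(i),b(i))$ with $a(i)\ne b(i)$ the *jumps*. Their total length $D$ satisfies

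$$\Lambda D\le\text{cost of the assignment}.\tag{4.2}$$

For a set $Z$ of nodes, let $\beta(Z)$ count the jumps with exactly one end in $Z$. A chosen move $b$ *enters* $Z$ if $b(1)\notin Z$ and $b(2)\in Z$, and *leaves* $Z$ if $b(1)\in Z$ and $b(2)\notin Z$. Let $\phi(Z)$ count the entering moves. Comparing the sites of types 1 and 2 in $Z$ gives the following approximate conservation law, for every $Z$ not containing the sink:

$$\Big|\#\{\text{moves leaving }Z\}-\phi(Z)-T^*[\text{source}\in Z]\Big|\le\beta(Z).\tag{4.3}$$

We next show that only jumps can make a switch carry an intermediate amount. Call $\psi:\{0,\dots,T\}\times\{0,\dots,T-1\}\to\mathbb R$ a *test function* if it vanishes for $x\in\{0,T\}$ and changes by at most 2 between neighboring points.

**LEMMA 4.2.** *Let $E\subseteq\{0,\dots,T-1\}^2$. Suppose that*

$$\Big|\sum_{(x,y)\in E}\big(\psi(x+1,y)-\psi(x,y)\big)\Big|\le J$$

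*for every test function $\psi$, and that the same holds for the transpose of $E$. Then $\min\{|E|,T^2-|E|\}\le50J$.*

**PROOF.** The sum over the whole grid is zero, so we may pass to the complement and assume $0<p=|E|/T^2\le1/2$. Order the points by

$$(x,y)\preceq(x',y')\iff y'-y\ge|x'-x|.$$

A chain lies on the graph $x=f(y)$ of a nonnegative, integer-valued, 1-Lipschitz function. The transpose of an antichain is a chain.

Repeatedly remove from $E$ a chain or antichain with more than $p^{3/4}T$ points. By Dilworth's theorem, at most $p^{3/2}T^2=p^{1/2}|E|$ points remain at the end. After transposing if necessary, the removed chains have a union $F$ with

$$|F|\ge\tfrac12(1-2^{-1/2})|E|.$$

Their number $m$ is at most $|F|/(p^{3/4}T)$.

Sort the corresponding functions pointwise to obtain 1-Lipschitz functions $f_1\le\dots\le f_m$. Put $g_1=f_1$ and $g_i=\max\{f_i,g_{i-1}+1\}$. The $g_i$ are 1-Lipschitz and have disjoint graphs. These graphs still cover $F$: if $f_i(y)=x<g_i(y)$, then $g_{i-1}(y)=g_i(y)-1$, and we can lower the index until we reach the value $x$.

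Let $\chi(x,y)=\#\{i:g_i(y)<x\}$. It changes by at most 1 between neighbors, is nondecreasing in $x$, and satisfies $\chi(x+1,y)-\chi(x,y)=1$ on $F$. Moreover, $\chi(0,y)=0$ and $\chi(T,y)\le\min\{m,T\}$. Thus $\psi(x,y)=\chi(x,y)-(x/T)\chi(T,y)$ is a test function, and

$$J\ge|F|-m|E|/T\ge(1-p^{1/4})|F|\ge|E|/50.\qquad\square$$

For a switch $X$ of scale $\rho$, let $\operatorname{len}(X)$ be the total length of the jumps with both ends in $X$, and put

$$\Delta(X)=\beta(X)+\operatorname{len}(X)/\rho.$$

**LEMMA 4.3.** *If $X$ has size $T$, then $\phi(X)$ is within $O(\Delta(X))$ of either $0$ or $T$.*

**PROOF.** Let $\psi$ be a function on the nodes that vanishes outside $X$, has absolute value at most $T$, and changes by at most 2 between neighbors in $X$. Its total variation along the jumps is at most $8T\Delta(X)$. Each node of $X$ holds one site of each type, so

$$\Big|\sum_{b\text{ chosen}}\big(\psi(b(i))-\psi(b(1))\big)\Big|\le8T\Delta(X),\qquad i=2,3.\tag{4.4}$$

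Let $u(v)$ count the chosen active moves starting at $v\in X$, and let $E=\{v:u(v)\ge1\}$. Each such move beyond the first at a node requires a type 1 jump to that node. A jump inside $X$ has length at least $\rho/(2T)$. Therefore

$$0\le\sum_vu(v)-|E|\le2T\Delta(X).$$

Apply (4.4) to test functions with $i=2$, and to their transposes with $i=3$. Entering moves and idle moves contribute zero. Hence Lemma 4.2 applies to $E$ with $J=O(T\Delta(X))$. It follows that $\sum_vu(v)$ is within $O(T\Delta(X))$ of $0$ or $T^2$.

Finally, take $\psi(x,y)=T-x$ and $i=2$ in (4.4). This gives $|T\phi(X)-\sum_vu(v)|\le8T\Delta(X)$. □

## 5. A lower bound in four or more dimensions

We use the following published results.

* Under ETH, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al. 2001).
* There are constants $B$ and $\delta_0>0$ and a polynomial-time reduction with the following properties (Dinur 2007; Papadimitriou and Yannakakis 1991). It maps a 3-CNF formula with $m$ clauses to one with $m(\log m)^{O(1)}$ clauses, in which each variable occurs at most $B$ times. It preserves satisfiability. If the input is unsatisfiable, every truth assignment falsifies at least a fraction $\delta_0$ of the output clauses.
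* Any permutation of tokens on a mesh of side $r$ and fixed dimension can be realized by $O(r)$ rounds of disjoint swaps of neighbors. The rounds can be found in polynomial time (Alon et al. 1994).

**THEOREM 5.1.** *Assume ETH, and fix $q\ge4$ and $\alpha\ge1$. There is a constant $\Lambda$ with the following property. For no $c<(q-1)/2$ does a deterministic algorithm, running in time $\exp(O((\log N)^c))$, find $\alpha$-approximate solutions to all three-index assignment problems in $\mathbb Z^q$ whose costs are $\Lambda$-Lipschitz and dominate the diameter.*

**PROOF.** We reduce from the gap formulas above, which we may assume to be large.

*An exact cover problem.* Create one element for each variable, each clause, and each occurrence of a variable in a clause. Create the following sets.

* For each variable, there are two sets. One contains only the variable; the other contains the variable and all its occurrences.
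* For each clause and each satisfying assignment to its variables, there is one set. It contains the clause and those of its occurrences whose variables are assigned false.

A satisfying assignment of the formula gives an exact cover. Conversely, given any family of sets, call a variable true if its larger set is in the family. A clause is then satisfied whenever it, its variables and its occurrences are each covered exactly once. Each element affects at most $B$ clauses. So, if $n$ is the number of elements, there is a constant $\delta>0$ such that in the unsatisfiable case

$$\text{every family leaves at least }\delta n\text{ elements not covered exactly once.}\tag{5.1}$$

Call each incident pair (set, element) a *wire*. Each set and each element has $O(1)$ wires, and the number of wires is $M=m(\log m)^{O(1)}$. Put $r=\lceil M^{1/(q-1)}\rceil$.

*Trajectories.* We give each wire $\omega$ a trajectory $y_\omega:[0,1]\to\mathbb R^{q-1}$. Consider the mesh $\{0,4,\dots,4(r-1)\}^{q-1}$ and a Hamiltonian path in it. At time $1/3$, place the wires along this path, grouped by sets. At time $2/3$, place them along it grouped by elements.

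On $[0,1/3]$, the wires move linearly from the origin to their first positions. On $[2/3,1]$, they move linearly back to the origin. In between, they perform $O(r)$ rounds of swaps. Two swapping wires move linearly to points at distance 1 on opposite sides of the midpoint of their edge, along another coordinate axis, and then on to their destinations. This keeps all wires at least 1 apart.

We may take the trajectories to be linear on $P$ equal subintervals, where $3\mid P$ and $r\le P=O(r)$. They have the following properties.

1. $y_\omega(0)=y_\omega(1)=0$, $|y_\omega|\le4r$, and $|y'_\omega|=O(r)$.
2. Distinct wires are at least 1 apart on $[1/3,2/3]$, and at least $r^{-2}$ apart on $[r^{-2},1-r^{-2}]$.
3. The wires of one set are within $O(1)$ of each other at time $1/3$. The same holds for the wires of one element at time $2/3$.

*Gadgets.* Put

$$L=\lfloor r^2/12\rfloor,\qquad \nu=80Pr^2,\qquad \ell_j=\nu^j,\qquad \rho_j=\ell_j/r^2,\qquad T_j=n^j.$$

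A *gadget* of level $j$ is built along a segment, its *axis*. The axis spans a time interval of length $\ell_j$, called its *slab*, and has a lateral velocity $\sigma\in\mathbb R^{q-1}$, called its *slope*. A gadget of level 0 is a single switch, of size 1 and scale $\rho_0$, at the midpoint of its axis. This switch is both its entry and its exit.

For $j\ge1$, let $\lambda=\rho_j(1+|\sigma|)$. At relative time $\theta\in[0,1]$, wire $\omega$ is displaced laterally from the axis by $\lambda y_\omega(\theta)$. Divide the slab into $\nu$ equal *slots*. In each slot the wire is a segment of slope

$$\sigma'=\sigma+(1+|\sigma|)\,y'_\omega/r^2.$$

By property 1, and since $r$ is large,

$$|\sigma'-\sigma|=O\big((1+|\sigma|)/r\big),\qquad 1+|\sigma'|\le2(1+|\sigma|).\tag{5.2}$$

Also, the average of $\sigma'$ over the $\nu$ slots of a wire equals $\sigma$.

Omit the slots lying within time $\rho_j$ of the relative times $0$, $1/3$, $2/3$ and $1$. In every remaining slot, build a gadget of level $j-1$ along each wire. Then add the gadget's *own switches*, all of scale $\rho_j$:

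* an *entry* and an *exit* of size $T_j$, with corners on the axis, at time $\rho_j/2$ from the two ends of the slab;
* for each set $S$, a switch of size $|S|T_{j-1}$, with its corner on one of the wires of $S$ at relative time $1/3$;
* for each element $e$, a switch of size $T_{j-1}$, with its corner on one of the wires of $e$ at relative time $2/3$.

For each wire $(S,e)$, add a directed path from the entry to the exit. It passes, in order of time, through the subgadgets on that wire and the switches of $S$ and $e$. Subgadgets are entered at their entries and left at their exits.

Our network has value $T_L$. It consists of a gadget of level $L$ and slope 0, a source at the start of its axis joined to its entry, and a sink at the end of its axis joined from its exit. We give it the cost (4.1).

The *blocks* of a gadget of level $j\ge1$ are the following sets of nodes:

* the whole gadget;
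* each of its own switches;
* its *fan*, the union of its subgadgets before relative time $1/3$;
* for each wire, its *pipe*, the union of the subgadgets on that wire between relative times $1/3$ and $2/3$.

**CLAIM 1.** *The switches are disjoint, and each block of a level $j$ gadget is at distance at least $\rho_j/4$ from all nodes outside it.*

**PROOF OF CLAIM 1.** We first show by induction that every node of a gadget is within lateral distance $5r\lambda$ of the axis point with the same time. By (5.2), a subgadget has parameter $\lambda'\le2\lambda/\nu$. Its nodes are therefore within $10r\lambda/\nu\le\lambda/(8r^2)$ of its wire. The wire is within $4r\lambda$ of the axis, and the own switches have side less than $\lambda$. This proves the assertion.

Consider two nodes in subgadgets on different wires. Let $\eta=1$ if both lie in the middle third, and $\eta=r^{-2}$ otherwise. Suppose their times differ by less than $\eta\rho_j/4$. By (5.2), a wire moves laterally by less than $\eta\lambda/2$ in that time. By property 2, the lateral distance between the nodes is then at least

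$$\eta\lambda-\eta\lambda/2-\lambda/(4r^2)\ge\eta\lambda/4.$$

So the nodes are always at least $\eta\rho_j/4$ apart, and $\eta\rho_j/4\ge\rho_{j-1}$.

The remaining separations within a gadget follow from the placement of the switches. Every gadget of level $j$ keeps a time margin of $\rho_j/2$ from the ends of its slab. Its own switches are separated in time from its subgadgets by at least $\rho_j/2$, and so are subgadgets in different thirds. Two own switches are at least $\rho_j/2$ apart, in time or laterally. Induction from level $L$ downward gives the Claim. □

**CLAIM 2.** *If the formula is satisfiable, there is an assignment of cost $O(T_L\ell_L)$.*

**PROOF OF CLAIM 2.** Fix an exact cover. In each used gadget of level $j\ge1$, send $T_{j-1}$ paths along every wire of every set in the cover. Each switch then carries zero or its size. By Lemma 4.1, it suffices to show that each path has weight $O(\ell_L)$.

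Extend a path through a gadget to the endpoints of its axis. We show that its weight is at most $\kappa_j\ell_j(1+|\sigma|_2^2)$, where $|\cdot|_2$ is the Euclidean norm and $\kappa_0=O(1)$. The omitted slots and the own switches contribute $O(\lambda)$, by (5.2) and property 3. The path follows one wire throughout the gadget. Since $\sigma'$ has average $\sigma$ on that wire,

$$\operatorname{avg}\big(1+|\sigma'|_2^2\big)=1+|\sigma|_2^2+\operatorname{avg}|\sigma'-\sigma|_2^2\le\big(1+O(r^{-2})\big)\big(1+|\sigma|_2^2\big).$$

We may therefore take $\kappa_j=(1+O(r^{-2}))\kappa_{j-1}+O(r^{-2})$. As $L\le r^2$, we get $\kappa_L=O(1)$. □

Suppose now that the formula is unsatisfiable. Take any assignment, with chosen moves and jumps as in §4. For a gadget $G$ of level $j\ge1$, define

$$\Delta(G)=\sum_{Z\text{ a block of }G}\beta(Z)+\frac1{\rho_j}\sum_{X\text{ an own switch of }G}\operatorname{len}(X).$$

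A jump of length $t$ has exactly one end in at most four blocks of each level. By Claim 1, this can occur only at levels with $\rho_j\le4t$, and these $\rho_j$ sum to at most $8t$. A jump also lies inside at most one switch. Hence

$$\sum_{j=1}^L\rho_j\sum_{G\text{ of level }j}\Delta(G)\le33D.\tag{5.3}$$

**CLAIM 3.** *Every gadget $G$ of level $j\ge1$ satisfies $\phi(G)=O(\Delta(G))$.*

**PROOF OF CLAIM 3.** Write $\Delta=\Delta(G)$ and $u=T_{j-1}$. Call an own switch $X$ *open* if $\phi(X)$ is nearer to its size than to zero. By Lemma 4.3, the deviations of all own switches from these nearest values sum to $O(\Delta)$. If the entry is not open, the Claim follows. Otherwise $\phi(G)=nu+O(\Delta)$, and we must show $nu=O(\Delta)$.

Apply (4.3) to the entry and the fan. The set switches receive $nu+O(\Delta)$ moves in total, of which only $O(\Delta)$ go to switches that are not open. Thus

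$$u\sum_{S\text{ open}}|S|=nu+O(\Delta).$$

Next apply (4.3) to the set switches and the pipes. The element switches receive $nu+O(\Delta)$ moves in total. Elements not covered by open sets receive only $O(\Delta)$ of them. If $n'$ elements are covered, they receive at most $n'u+O(\Delta)$. Therefore $(n-n')u=O(\Delta)$.

The number of elements not covered exactly once by the open sets is at most

$$(n-n')+\Big(\sum_{S\text{ open}}|S|-n'\Big)=O(\Delta/u).$$

By (5.1), $nu=O(\Delta)$. □

*Adding the levels.* Fix $j\ge1$. Any two gadgets of level $j$ have equal slabs or slabs with disjoint interiors. Each level omits a fraction $6/r^2$ of its time, so the distinct slabs of level $j$ have total length at least

$$(1-6/r^2)^L\ell_L\ge\ell_L/2.$$

Let $I$ be one such slab, and apply (4.3) to the set $Z$ of nodes with time at most the start of $I$. No move enters $Z$. Every move leaving $Z$ enters a level $j$ gadget with slab $I$. A jump with exactly one end in $Z$ either has its other end in such a gadget or passes over all of $I$. It follows that

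$$T_L\le\sum_{G\text{ with slab }I}\big(\phi(G)+\beta(G)\big)+\#\{\text{jumps passing over }I\}.$$

Multiply by $\ell_j=r^2\rho_j$ and sum over $I$. By Claim 3,

$$\tfrac12T_L\ell_L\le O(r^2)\,\rho_j\sum_{G\text{ of level }j}\Delta(G)+D.$$

Average over $j=1,\dots,L$. Since $r^2/L=O(1)$, inequality (5.3) gives $T_L\ell_L=O(D)$. By (4.2), every assignment therefore costs $\Omega(\Lambda T_L\ell_L)$.

Comparing with Claim 2, we can choose a constant $\Lambda$ for which any $\alpha$-approximate solution decides satisfiability.

It remains to bound the size of the instance. There are $r^{O(L)}$ sites. Their coordinates are rational, with $O(L\log r)$ bits and a common denominator of that length, so we can scale them to integers. Thus the instance and its cost array can be written down in time $\exp(O(r^2\log r))$, and $\log N=O(r^2\log r)$.

Finally, $r^{q-1}=m(\log m)^{O(1)}$. Since $2<q-1$ and $2c<q-1$, the reduction and the supposed algorithm together take time $2^{o(m)}$. This contradicts ETH. □

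## 6. Problems in production and logistics

We now apply Theorem 3.1 to the cluster costs from which we started.

**COROLLARY 6.1.** *Fix $k$, and measure distances in the plane by a fixed $\ell_p$ norm, with $p\in\{1,2,\dots,\infty\}$. Problem $(P)$ with nonnegative site costs has a deterministic polynomial-time approximation scheme for each of the following cluster costs:*

(i) *the diameter;*

(ii) *the length of a shortest spanning tree, Hamiltonian path, or Hamiltonian cycle;*

(iii) *the weighted sum of distances, with fixed nonnegative weights whose positive entries form a connected graph on $K$.*

**PROOF.** Each cost is Lipschitz with a fixed constant and is at least a fixed positive multiple of the diameter. After scaling, it dominates the diameter.

Nonzero costs are then at least 1, because the sites are integral. Replace them by rational upper approximations with additive error at most $\varepsilon\le1$, using the same value for clusters with the same locations. This changes each cost by a factor of at most $1+\varepsilon$ and increases the Lipschitz constant by at most 1. Theorem 3.1 now applies. □

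In particular, the ratio $4/3$ of Crama and Spieksma (1992) can be replaced by $1+\varepsilon$ for planar instances.

The site costs allow a further class of applications. A warehouse with an opening cost and a hard capacity has a table that is zero at 0, equal to the opening cost up to the capacity, and infinite beyond it. With $k=2$ this gives planar facility location with nonuniform hard capacities and splittable demands, all encoded in unary. Weights along a path give the version with a fixed number of levels, such as plants, warehouses and customers. Minimum throughputs and penalties for unserved demand are expressed in the same way.

Our results have limits. The costs in Theorem 5.1 are built for the reduction, so the theorem does not exclude a polynomial scheme in higher dimensions for the particular costs of Corollary 6.1. Theorem 3.1 does not cover forbidden clusters, or powers of distances with exponent greater than one. Finally, for Lipschitz costs in general, the exponent of $\log N$ lies between $(q-1)/2$ and $q-1$ under ETH when $q\ge4$. Dimension three is the only one in which the existence of a polynomial-time approximation scheme remains undecided.
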